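# Tail probabilities of multivariate rank distance correlation over the whole ultrahigh-dimensional range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening $p$ predictors calls for p-values of order $1/p$, which a weak limit theorem cannot supply. In this article, we determine the null tail probability of the multivariate rank distance correlation, with relative error tending to zero, at all levels $e^{-o(n)}$. The predictor and response are absolutely continuous, their dimensions $d$ and $q$ are fixed, and the reference points are equidistributed. The formula corrects the limiting weighted chi-squared tail by a minimum mutual information. It holds more generally for squared norms of Hilbert-valued permutation sums with bounded entries and convergent covariance. For low-discrepancy reference points, the uncorrected limit law is accurate when $\log p=o(n^{1/2})$, and this range is sharp if $\min(d,q)=1$ or $d=q$. For such points and $\min(d,q)=1$, the limit law is also asymptotically conservative at every level, with no restriction on $p$.

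## 1. Introduction

Feature screening ranks $p$ predictors by their marginal association with a response, and $\log p$ may grow like a power of the sample size $n$ [7]. Li et al. [12] used distance correlation as the score. Zhao and Fu [23] used its multivariate rank version (MrDc), due to Deb and Sen [4], and obtained the procedure MrDc-SIS. Under independence the law of this score depends only on the reference points. Zhao and Fu observed that this should make p-values accessible, and left their study for future work. The difficulty lies in the far tail. At level $\alpha/p$, direct simulation needs on the order of $p/\alpha$ permutations, and an analytic approximation needs a small *relative* error.

Several approximations are available. Deb and Sen [4] and Shi et al. [17] proved that $T_n$, which is $n$ times the squared rank distance covariance, converges to a weighted sum of chi-squared variables. This covers $\Pr(T_n>x)$ for fixed $x$, whereas screening needs $x\asymp\log p$. The closest tail result is that of Drton et al. [5] for degenerate U-statistics. For univariate rank correlations, including the U-statistic analogue of $T_n$ for $d=q=1$, it covers $x\le n^{\vartheta}$ with $\vartheta<1/8$. Fang et al. [8] reached $x\le\varepsilon n^{1/3}$ for finite-dimensional quadratic forms of independent sums. Large deviations of such sums were studied by von Bahr [20], and in Hilbert space by Yurinsky [22].

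For permutation statistics, Kallenberg [10] and Frolov [9] treated scalar sums, and Kolassa and Robinson [11] gave saddlepoint approximations for certain finite-dimensional tests. The large deviation results of Woodworth [21] and Mukherjee [15] determine only the logarithm of the tail. We know of no relative-error theorem in the far tail for multivariate rank distance covariance.

In this article, we prove four results for fixed $d$ and $q$.

1. For equidistributed reference points, we find the exact asymptotics of $\Pr(T_n>x)$ throughout $0\le x=o(n)$. This is the whole range in which the sample correlation tends to zero.
2. For low-discrepancy points, the limit law is accurate for $x=o(n^{1/2})$, beyond the usual Cramér range $o(n^{1/3})$. We compute the correction at $x\asymp n^{1/2}$ and show that it is nontrivial if $\min(d,q)=1$ or $d=q$.
3. For such points and $\min(d,q)=1$, p-values from the limit law are asymptotically valid uniformly over all levels.
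4. For equidistributed points and $\log p=o(n)$, we give a threshold that calibrates the expected number of false selections.

The proof rests on an estimate for the permanent of a complex matrix after Sinkhorn scaling [18]. The permanent expansion is in the spirit of McCullagh [14], and the resulting absence of zeros is of the kind proved by Barvinok [1]. We combine it with Cramér's change of measure, the Fourier method for local limit theorems [3], and truncated Gaussian linearization of quadratic forms [19].

Section 2 gives the formula and its theoretical properties. Section 3 contains two examples, and Section 4 is a discussion. All proofs are in the appendix.

## 2. Methods

### 2.1. Multivariate rank distance covariance

Fix distinct reference points $u_1,\dots,u_n\in[0,1]^d$ and $v_1,\dots,v_n\in[0,1]^q$, which may depend on $n$. Consider $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^d$ and $Y\in\mathbb R^q$ are absolutely continuous. The ranks of each sample are obtained by assigning it to its reference points at least total squared distance. Let $T_n$ be $n$ times the squared sample distance covariance of the ranks. The score in [23] equals $T_n$ times a factor that depends only on the reference points.

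For $U,U'$ independent and uniform on $[0,1]^d$, put
$$K_d(u,u')=-\|u-u'\|+\mathbb E\|u-U\|+\mathbb E\|U-u'\|-\mathbb E\|U-U'\|.$$
This kernel is continuous and positive semidefinite. Write $\mu_1\ge\mu_2\ge\cdots$ for its positive eigenvalues and $\phi_k$ for orthonormal eigenfunctions. By Mercer's theorem, $\Phi=(\sqrt{\mu_k}\phi_k)_k$ is a continuous map into $\ell^2$ with $\langle\Phi(u),\Phi(u')\rangle=K_d(u,u')$. Define $\mu'_l,\psi_l,\Psi$ from $K_q$ in the same way, and set
$$z_{ij}=\{\Phi(u_i)-\bar\Phi\}\otimes\{\Psi(v_j)-\bar\Psi\},\tag{1}$$
where bars denote averages over the reference points.

If $X$ and $Y$ are independent, their ranks are paired by a uniform random permutation $\pi$ [4, Proposition 2.2]. Hence, in distribution,
$$T_n=\|W\|^2,\qquad W=n^{-1/2}\sum_{i=1}^n z_{i\pi(i)}.\tag{2}$$
All probabilities for $T_n$ below refer to (2).

### 2.2. A tail formula based on mutual information

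We consider (2) for a general array in a separable real Hilbert space $\mathcal H$. Write $\operatorname{av}(f)=n^{-2}\sum_{i,j}f_{ij}$. Products and functions of arrays are taken entrywise.

**Condition 1 (Array).** Every row and column of $(z_{ij})$ sums to zero, and $\|z_{ij}\|\le M$ for a constant $M$. The operators $\Sigma_n=\operatorname{av}(z\otimes z)$ converge in trace norm to some $\Sigma\ne0$.

Let $\lambda=\lambda_1=\dots=\lambda_m>\lambda_{m+1}\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros if necessary. Let $E$ be the leading eigenspace, $P_E$ the projection onto it, and $d\omega$ the uniform probability on its unit sphere $\mathbb S$. The limiting tail is
$$G(x)=\Pr\Big(\sum_k\lambda_kZ_k^2>x\Big),$$
where the $Z_k$ are independent standard normal variables.

A *coupling* is a nonnegative array $A$ whose row and column averages all equal one. Its mutual information is $\mathcal I(A)=\operatorname{av}(A\log A)$. Put $w(A)=\operatorname{av}(Az)$. For the array (1), $\|w(A)\|^2$ is the squared distance covariance of the law that puts mass $A_{ij}/n^2$ at $(u_i,v_j)$. Define
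$$I_n(t,\omega)=\inf\{\mathcal I(A):\ \|w(A)\|^2=t,\ P_Ew(A)\in[0,\infty)\,\omega\}$$
and
$$G_n(x)=G(x)\int_{\mathbb S}\exp\Big\{\frac{x}{2\lambda}-nI_n\Big(\frac xn,\omega\Big)\Big\}\,d\omega.\tag{3}$$

For small $t$ and large $n$, the infimum is attained at an array $A_{ij}=\exp(\langle\theta,z_{ij}\rangle+s_i+s'_j)$. Lemmas 1 and 2 construct it by contraction mappings, so evaluating (3) involves no permutations.

### 2.3. Theoretical properties

Let $D_n$ be the larger of the star discrepancies of the two sets of reference points.

**Condition 2 (Reference points).** (a) $D_n\to0$. (b) $D_n=o(n^{-1/2})$.

**Remark 1.** The Sobol' points and the univariate grid $\{i/n\}$ used in [23] satisfy (b), since $D_n=O\{(\log n)^{\max(d,q)}/n\}$ [16]. Part (a) implies Condition 1 for the array (1), because $\Phi$ is continuous and $\Phi\otimes\Phi$ is continuous in trace norm. The eigenvalues of $\Sigma$ are then the products $\mu_k\mu'_l$.

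**Theorem 1 (Exact tail asymptotics).** *Under Condition 1, for every sequence $x_n=o(n)$,*
$$\sup_{0\le x\le x_n}\left|\frac{\Pr(T_n>x)}{G_n(x)}-1\right|\to0.$$
*In particular, this holds for rank distance covariance under Condition 2(a), for all fixed $d$ and $q$.*

Equivalently, for each $\varepsilon>0$ there is a $c>0$ such that the relative error is at most $\varepsilon$ on $[0,cn]$ for all large $n$. No rate of decay is required of the eigenvalues.

The remaining results of this section concern the array (1). The size of the correction in (3) depends on the symmetry of $E$.

**Proposition 1 (Leading eigenspace).** *For every $d$, the largest eigenvalue of $K_d$ has multiplicity $d$, and its eigenfunctions are odd about the center of the cube. Thus $m=dq$.*

For $\omega=(\omega_{kl})\in E$, define
$$f_\omega(u,v)=\sum_{k\le d,\,l\le q}\omega_{kl}\phi_k(u)\psi_l(v),\qquad h_\omega=f_\omega^2-\int f_\omega^2\,du-\int f_\omega^2\,dv+\iint f_\omega^2,$$
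$$\beta(\omega)=\frac18\big\langle h_\omega,(I-\lambda^{-1}K_d\otimes K_q)^{-1}h_\omega\big\rangle_{L^2}-\frac1{12}\iint f_\omega^4.\tag{4}$$
The function $h_\omega$ is even in each of $u$ and $v$ about the centers of the cubes. It is therefore orthogonal to the leading eigenfunctions, and (4) is well defined.

**Theorem 2 (Range of the limit law).** *Assume Condition 2(b). Uniformly for $y$ in bounded subsets of $[0,\infty)$,*
$$\frac{\Pr(T_n>\lambda y\sqrt n)}{G(\lambda y\sqrt n)}\to\int_{\mathbb S}e^{y^2\beta(\omega)}\,d\omega.\tag{5}$$
*Hence $\Pr(T_n>x)/G(x)\to1$ uniformly on $[0,x_n]$ whenever $x_n=o(\sqrt n)$.*

*If $\min(d,q)=1$, then $\beta\le-1/8$ on $\mathbb S$. If $d=q$, the limit in (5) differs from one for all but at most one $y>0$. In both cases the range $o(\sqrt n)$ is sharp.*

**Theorem 3 (Validity at every level).** *Assume Condition 2(b) and $\min(d,q)=1$. Then $\Pr(T_n>x_n)/G(x_n)\to0$ for every sequence with $x_n/\sqrt n\to\infty$. Moreover,*
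$$\sup_{0<\alpha<1}\frac{\Pr\{G(T_n)\le\alpha\}}{\alpha}\to1.$$

Theorem 3 covers scalar predictors with a response of any fixed dimension. In that setting the Bonferroni correction based on $G$ is asymptotically valid however fast $p$ grows.

### 2.4. The choice of a threshold

Let $T_{n,j}$ be the statistic for the $j$th of $p$ absolutely continuous $d$-dimensional predictors. Call a predictor *null* if it is independent of $Y$, and let $p_0$ be the number of null predictors.

**Corollary 1.** *Assume Condition 2(a), $p\to\infty$ and $\log p=o(n)$, and fix $\alpha\in(0,1)$. For large $n$, the equation $G_n(c_n)=\alpha/p$ has a solution with $c_n\sim2\lambda\log p$.*

*(a) Under any dependence among the predictors, the expected number of null predictors in $\{j:T_{n,j}>c_n\}$ is $\{1+o(1)\}\alpha p_0/p$.*

*(b) If $X_1,\dots,X_p,Y$ are mutually independent, then for every real $s$,*
$$\Pr\Big(\max_jT_{n,j}\le c_n+2\lambda s\Big)\to\exp(-\alpha e^{-s}).$$

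The threshold does not depend on the data and is common to all predictors.

## 3. Examples

**Example 1 (Univariate case).** For $d=q=1$ we have $\phi_k(u)=\sqrt2\cos k\pi u$ and $\mu_k=2/(k\pi)^2$. Thus $\lambda=4/\pi^4$, $h_\omega=\cos2\pi u\cos2\pi v$, and
$$\beta=\frac18\cdot\frac14\cdot\frac{16}{15}-\frac1{12}\cdot\frac94=-\frac{37}{240}.$$
Use the grid $\{i/n\}$, and suppose that all predictors are null and $\log p/\sqrt n\to\tau\in(0,\infty)$. If the threshold solves $G(c)=\alpha/p$, the expected number of selections tends to $\alpha\exp(-37\tau^2/60)$. With the threshold of Corollary 1 it tends to $\alpha$.

**Example 2 (Other permutation tests).** In (1), replace the reference points by two i.i.d. samples. Let $\Phi,\Psi$ be bounded measurable maps into separable Hilbert spaces, neither almost surely constant. The strong law of large numbers in the space of trace-class operators gives Condition 1 almost surely. Theorem 1 then describes the conditional permutation tail of the Hilbert–Schmidt independence criterion with bounded kernels. This includes ordinary distance covariance for bounded data. Taking the second variable to be a group label gives kernel two-sample tests.

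## 4. Discussion

In this paper, we obtained a tail formula that calibrates MrDc-SIS whenever $\log p=o(n)$. For low-discrepancy points the correction is unnecessary when $\log p=o(\sqrt n)$. The reason is that the leading eigenfunctions are odd, which removes the cubic term of the Cramér series.

The results keep $d$ and $q$ fixed and give no rate for the relative error, and we have not studied their accuracy numerically. They concern marginal independence and make no claim about power. When $d\ne q$ and both exceed one, (5) holds, but we have not shown that $\beta$ is nonzero. Whether Theorem 3 extends to $\min(d,q)\ge2$ is also left open.

## Appendix

Let $\Pi f$ be the array obtained from $f$ by subtracting its row and column averages and adding $\operatorname{av}(f)$. Call $f$ *centered* if $\Pi f=f$. The map $\Pi$ is an orthogonal projection for $\|f\|_2^2=\operatorname{av}(|f|^2)$, and has norm at most $4$ for the maximum norm $\|f\|_\infty$. Its kernel consists of the additive arrays $(s_i+s'_j)$.

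**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. To each complex centered $f$ with $\|f\|_\infty\le c_0$ correspond a centered array $\Delta$ and a number $\Lambda(f)$. Both are analytic in $f$ and real for real $f$. With absolute constants:*

*(i) $\mathbb E\exp\{\sum_if_{i\pi(i)}\}=\exp\{n\Lambda(f)+O(\|f\|_\infty^2)\}$.*

*(ii) For centered $g,g'$, we have $\Lambda'(f)g=\operatorname{av}(\Delta g)$ and*
$$|\Lambda''(f)(g,g')-\operatorname{av}(gg')|\le C\|f\|_\infty\|g\|_2\|g'\|_2.$$

*(iii) With $h=\Pi(f^2)$, we have $\Delta=f+h/2+O(\|f\|_\infty^3)$ and*
$$\Lambda(f)=\operatorname{av}\Big(\frac{f^2}2+\frac{f^3}6+\frac{h^2}8-\frac{f^4}{12}\Big)+O(\|f\|_\infty^5).$$

*(iv) For real $f$ and every coupling $A$, $\mathcal I(A)\ge\operatorname{av}(Af)-\Lambda(f)$, with equality at $A=1+\Delta$.*

**Proof.** For small $c_0$, the right side of
$$\Delta=f+\Pi\{\Delta-\log(1+\Delta)\}\tag{6}$$
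is a contraction of the ball $\|\Delta\|_\infty\le2\|f\|_\infty$. Its fixed point is centered and analytic in $f$, and satisfies $\Pi\log(1+\Delta)=f$. Thus $\log(1+\Delta)=f+a$ for an additive array $a$. Set $\Lambda(f)=-\operatorname{av}(a)$. Since $\sum_ia_{i\pi(i)}=n\operatorname{av}(a)$,
$$\mathbb E\exp\Big\{\sum_if_{i\pi(i)}\Big\}=e^{n\Lambda(f)}\,\mathbb E\prod_i(1+\Delta_{i\pi(i)}).$$

The term of degree $k\le n$ in the last expectation is
$$\frac{(n-k)!}{k!\,n!}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{l=1}^k\Delta_{i_lj_l}.$$
The indicator that $i_1,\dots,i_k$ are distinct equals $\sum_\sigma\operatorname{sgn}(\sigma)\prod_l1\{i_{\sigma(l)}=i_l\}$, summed over permutations of $\{1,\dots,k\}$. Insert this identity for both sets of indices. A permutation with a fixed point contributes zero, because $\Delta$ is centered. The double sum is therefore at most $\|\Delta\|_\infty^kN_k^2$ in modulus, where $N_k=\sum_\sigma n^{\#\text{cycles}(\sigma)}$ runs over permutations without fixed points.

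We have $N_1=0$ and, for $0\le s\le1/2$,
$$\sum_kN_k\frac{s^k}{k!}=\exp\Big(n\sum_{l\ge2}\frac{s^l}l\Big)\le e^{ns^2}.$$
Taking $s=\frac12\sqrt{k/n}$ gives $N_k\le k!\,e^{k/4}(4n/k)^{k/2}$. Since $\binom nk\ge(n/k)^k$, the term of degree $k$ is at most $(4\sqrt e\,\|\Delta\|_\infty)^k$ in modulus. Summing over $k\ge2$ proves (i).

Let dots denote derivatives in the direction $g$. Then
$$0=\operatorname{av}(\dot\Delta)=\operatorname{av}\{(1+\Delta)(g+\dot a)\}=\operatorname{av}(\Delta g)+\operatorname{av}(\dot a),$$
which gives $\Lambda'$. By (6), $\dot\Delta=g+\Pi\{\dot\Delta\,\Delta/(1+\Delta)\}$. Hence $\|\dot\Delta-g\|_2\le C\|f\|_\infty\|g\|_2$, and (ii) follows.

Iterating (6) gives $\Delta=f+h/2+\Pi(fh/2-f^3/3)+O(\|f\|_\infty^4)$. Integrating $\Lambda'(sf)f$ over $s\in[0,1]$ proves (iii). Finally, nonnegativity of relative entropy gives
$$\mathcal I(A)\ge\operatorname{av}\{A\log(1+\Delta)\}=\operatorname{av}(Af)-\Lambda(f),$$
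with equality at $A=1+\Delta$. ∎

In Lemmas 2 and 3 and in the proofs of Theorems 1 and 2, we divide $z$ by $\sqrt\lambda$ and $x$ by $\lambda$, so that the largest eigenvalue of $\Sigma$ is one. Write $F=E^\perp$ and $\Lambda(\theta)=\Lambda(\langle\theta,z\rangle)$. Fix $\ell\in(\lambda_{m+1},1)$.

**Lemma 2.** *Let $n$ be large, $t=r^2>0$ small, $\omega\in\mathbb S$ and $N=E\cap\omega^\perp$. There exist $\kappa\in\mathbb R$, $\eta\in N$ and $\eta'\in F$ with*
$$|\kappa-1|+\|\eta\|+\|\eta'\|\le C\{r+\|(\Sigma_n-\Sigma)\omega\|\}\tag{7}$$
*such that $e=(1-\|\eta'\|^2)^{1/2}\omega+\eta'$ and $\theta=r(\kappa e+\eta)$ satisfy*
$$\nabla\Lambda(\theta)=re,\qquad I_n(t,\omega)=\langle\theta,re\rangle-\Lambda(\theta).$$
*Moreover, $I_n$ is continuous and $\partial_tI_n=\kappa/2$. In particular, $I_n(t,\omega)=\{1+o(1)\}t/2$ uniformly in $\omega$ as $n\to\infty$ and $t\to0$.*

**Proof.** Put $\vartheta=\kappa e+\eta$ and $\mathcal F_n(\kappa,\eta,\eta')=r^{-1}\nabla\Lambda(r\vartheta)-e$. The map $\Sigma\vartheta-e$ vanishes at $(1,0,0)$, where its derivative is
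$$J(\dot\kappa,\dot\eta,\dot\eta')=\dot\kappa\omega+\dot\eta-(I-\Sigma)\dot\eta'.$$
The inverse of $J$ is bounded uniformly in $\omega$. By Lemma 1(ii), the derivatives of $\mathcal F_n$ and of $\Sigma\vartheta-e$ differ by $O(r+\|\Sigma_n-\Sigma\|)$ near $(1,0,0)$. Also, $\mathcal F_n(1,0,0)=(\Sigma_n-\Sigma)\omega+O(r)$. Hence $\mathrm{id}-J^{-1}\mathcal F_n$ is a contraction of a small fixed ball about $(1,0,0)$. Its fixed point satisfies (7), and is smooth in $r$ and continuous in $\omega$.

The coupling $1+\Delta$ associated with $\theta$ has $w=re$ and mutual information $I^*=\langle\theta,re\rangle-\Lambda(\theta)$. Let $A$ be any admissible coupling, and write $w(A)=r(e+\rho)$. Then $\rho\perp N$ and $\langle e,\rho\rangle=-\|\rho\|^2/2$. Since $\langle e+\rho,\omega\rangle\ge0$ and $e=\omega+o(1)$, we have $\|\rho\|^2\le2+o(1)$. It follows that $\|P_E\rho\|^2\le\frac23\|\rho\|^2$, and so
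$$\langle\rho,\Sigma\rho\rangle\le\tfrac13(2+\lambda_{m+1})\|\rho\|^2.$$
Apply Lemma 1(iv) at $\theta+r\rho$ and expand $\Lambda$ about $\theta$. This gives
$$\mathcal I(A)\ge I^*+r^2\big[\{1-\kappa/2-o(1)\}\|\rho\|^2-\tfrac12\langle\rho,\Sigma\rho\rangle\big]\ge I^*.$$

Finally, $w=re$ is orthogonal to $N$ for every $t$. Thus $\partial_tI_n=\langle\theta,\partial_tw\rangle=\kappa\langle w,\partial_tw\rangle=\kappa/2$. ∎

**Change of measure.** Let $\mathcal H_n$ be the finite-dimensional span of $E$ and the $z_{ij}$. It contains the vectors $e$ and $\theta$ of Lemma 2. Write $|\tau|_*=\max_{i,j}|\langle\tau,z_{ij}\rangle|\le M\|\tau\|$. Let $\Pr_\theta$ have density proportional to $\exp(\sqrt n\langle\theta,W\rangle)$, and put $\xi=W-\sqrt n\,\nabla\Lambda(\theta)$.

Suppose that $|\theta|_*+|\tau|_*/\sqrt n\le\varepsilon\le c_0$. Lemma 1(i), (ii) and Taylor's formula give, for $\zeta\in\{1,\mathrm i\}$,
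$$\mathbb E_\theta\exp(\zeta\langle\tau,\xi\rangle)=\exp\big[\{\zeta^2/2+O(\varepsilon)\}\langle\tau,\Sigma_n\tau\rangle+O(\varepsilon^2)\big].\tag{8}$$

**Gaussian linearization.** Let $\mathsf g$ be an independent centered Gaussian vector in $\mathcal H_n$ whose covariance $\mathsf C$ has bounded operator norm. By a union bound, $\Pr(|\mathsf g|_*>\log n)$ decays faster than any power of $n$.

For $R_n=o(\sqrt n)$, let $\mathcal G=\{|\mathsf g|_*\le\log n+MR_n\}$. Weighting the law of $\mathsf g$ by $\exp\langle\mathsf g,\xi\rangle$ shifts its mean to $\mathsf C\xi$. Hence, for large $n$,
$$\exp(\langle\xi,\mathsf C\xi\rangle/2)\le2\,\mathbb E_{\mathsf g}[\exp\langle\mathsf g,\xi\rangle;\mathcal G]\qquad\text{whenever }\|\mathsf C\xi\|\le R_n.\tag{9}$$
If $|\theta|_*\to0$ and $\limsup\|\mathsf C^{1/2}\Sigma_n\mathsf C^{1/2}\|<1$, then (8) and the boundedness of $\operatorname{tr}\Sigma_n$ give
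$$\mathbb E_{\mathsf g}[\mathbb E_\theta\exp\langle\mathsf g,\xi\rangle;\mathcal G]\le2\det\big[I-\{1+o(1)\}\mathsf C^{1/2}\Sigma_n\mathsf C^{1/2}\big]^{-1/2}=O(1).\tag{10}$$

**Lemma 3.** *Let $x\to\infty$, $x=o(n)$ and $\|\theta\|\to0$. Let $L\subset\mathcal H_n$ have dimension $m$, with $\|P_L-P_E\|\to0$, and identify $L$ isometrically with $\mathbb R^m$. Put*
$$S=\sqrt x\,P_L\xi,\qquad Q_n=\|\xi-P_L\xi\|^2,\qquad Q=\sum_{k>m}\lambda_kZ_k^2.$$

*(a) The measures $x^{m/2}\Pr_\theta\{(S,Q_n)\in\cdot\}$ converge vaguely to $(2\pi)^{-m/2}\,\mathrm{Leb}\otimes\mathrm{Law}(Q)$.*

*(b) Uniformly over unit balls $B\subset\mathbb R^m$,*
$$\mathbb E_\theta[\exp\{Q_n/(2\ell)\};\,Q_n\le x,\ S\in B]=O(x^{-m/2}).$$

**Proof.** Let $\chi$ be the convolution of $\prod_k(\sin s_k/s_k)^2$ with a Gaussian density on $\mathbb R^m$. It is positive, continuous and integrable, and its Fourier transform $\hat\chi$ has compact support.

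Fix $k\in\mathbb R^m$ and $s\ge0$, and take $\mathsf C=2s(I-P_L)$. Fourier inversion gives
$$x^{m/2}\mathbb E_\theta[\chi(S)\exp(\mathrm i\langle k,S\rangle-sQ_n)]=(2\pi)^{-m}\int_L\hat\chi(\tau/\sqrt x-k)\,\mathbb E_{\mathsf g}\mathbb E_\theta\exp(\mathrm i\langle\tau+\mathsf g,\xi\rangle)\,d\tau.$$
Only $\|\tau\|=O(\sqrt x)=o(\sqrt n)$ contributes, and the event $|\mathsf g|_*>\log n$ is negligible. Thus (8) applies with $\varepsilon=o(1)$.

For small $c>0$, the modulus of the inner expectation is at most
$$2\exp\{-c\langle\tau+\mathsf g,\Sigma_n(\tau+\mathsf g)\rangle\}\le2\exp\{-c\|\tau\|^2/4+c\langle\mathsf g,\Sigma_n\mathsf g\rangle\}.$$
Its mean over $\mathsf g$ is $O\{\exp(-c\|\tau\|^2/4)\}$, which is integrable in $\tau$.

For fixed $\tau$, we have $\Sigma_n\tau-\tau\to0$. Also, the compression of $\Sigma_n$ to $L^\perp$ tends to $P_F\Sigma P_F$ in trace norm. The double expectation therefore tends to $\exp(-\|\tau\|^2/2)\,\mathbb E\exp(-sQ)$, and the whole expression tends to $(2\pi)^{-m/2}\hat\chi(-k)\,\mathbb E\exp(-sQ)$. By the continuity theorem, the measures in (a) converge weakly after weighting by $\chi$. Since $\chi>0$, this proves (a).

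For (b), take $\mathsf C=\ell^{-1}(I-P_L)$ and $R_n=\sqrt x/\ell$. For $\mathsf g\in\mathcal G$, the vector $\theta'=\theta+\mathsf g/\sqrt n$ has $|\theta'|_*=o(1)$, and
$$\mathbb E_\theta[\exp\langle\mathsf g,\xi\rangle;S\in B]=\mathbb E_\theta[\exp\langle\mathsf g,\xi\rangle]\ {\Pr}_{\theta'}(S\in B).$$
The indicator of $B$ is at most a constant times a translate of $\chi$. Fourier inversion and (8) at $\theta'$ give $\Pr_{\theta'}(S\in B)=O(x^{-m/2})$ uniformly. Now (9) and (10) prove (b). ∎

**Proof of Theorem 1.** It suffices to treat a sequence $x=o(n)$ that is either bounded or tends to infinity.

Apply (8) with $\theta=0$, $\zeta=\mathrm i$ and $\tau=\mathsf g$, where $\mathsf C=2sI$. This gives $\mathbb E\exp(-sT_n)\to\prod_k(1+2s\lambda_k)^{-1/2}$. Since $G$ is continuous and positive, $\Pr(T_n>x)/G(x)\to1$ for bounded $x$. Lemma 2 gives $G_n(x)/G(x)\to1$ for such $x$.

Now let $x\to\infty$. Zolotarev's formula [24] states that
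$$G(x)\sim H(x)\exp(-x/2),\qquad H(x)=\frac{(x/2)^{m/2-1}}{\Gamma(m/2)}\,\mathbb E\exp(Q/2).\tag{11}$$
By Lemma 2, $G_n(x)=\exp[-\{1+o(1)\}x/2]$.

*Step 1: localization.* Fix $\delta\in(0,1/9)$ with $2-3\sqrt\delta>2\ell$, and let
$$\mathcal E=\{x<T_n\le(1+\delta)x,\ \|P_FW\|^2\le\delta x\}.$$
A transposition changes $\|W\|$ by at most $4M/\sqrt n$, and $\mathbb ET_n=n(n-1)^{-1}\operatorname{tr}\Sigma_n$. The martingale inequality for permutations [13] gives $\Pr(\|W\|>\mathbb E\|W\|+s)\le\exp\{-s^2/(32M^2)\}$. Hence $\Pr(T_n>\sqrt{nx})=o\{G_n(x)\}$.

On $\{T_n\le\sqrt{nx}\}$, apply (9) and (10) with $\theta=0$ and $\mathsf C=(1-\varepsilon)(P_E+\ell^{-1}P_F)$. For small fixed $\varepsilon$ there is a $c>0$ such that $\langle W,\mathsf CW\rangle\ge(1+c)x$ on $\{T_n>x\}\setminus\mathcal E$. Markov's inequality yields
$$\Pr(T_n>x)=\Pr(\mathcal E)+o\{G_n(x)\}.$$

For $\omega\in\mathbb S$ and $N=E\cap\omega^\perp$, let
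$$\mathcal E_\omega=\mathcal E\cap\{\langle W,\omega\rangle>0,\ \|P_NW\|\le\|P_EW\|/x\}.$$
Given $W$, the added conditions describe a spherical cap of directions $\omega$. Let $b_m$ be the volume of the unit ball in $\mathbb R^{m-1}$, with $b_1=1$. Fubini's theorem gives
$$\Pr(\mathcal E)=\{1+o(1)\}\frac{2\pi^{m/2}x^{m-1}}{\Gamma(m/2)\,b_m}\int_{\mathbb S}\Pr(\mathcal E_\omega)\,d\omega.\tag{12}$$

*Step 2: tilting.* Take any sequence $\omega\in\mathbb S$, and apply Lemma 2 with $t=x/n$. Use Lemma 3 with $L=\mathbb Re\oplus N$, and write $S=(a,b)\in\mathbb R\times N$. Then
$$W=\sqrt x\,e+\xi,\qquad b=\sqrt x\,P_NW,\qquad T_n-x=2a+Q_n+(a^2+\|b\|^2)/x.$$
By Lemma 1(i),
$$\Pr(\mathcal E_\omega)=\{1+o(1)\}\exp\{-nI_n(t,\omega)\}\,\mathbb E_\theta[\exp(-\kappa a-\langle\eta,b\rangle);\mathcal E_\omega].\tag{13}$$

On $\mathcal E_\omega$, for large $n$, we have $\|b\|\le2$ and $\|\xi\|\le3\sqrt{\delta x}$. Thus $Q_n\le x$ and $|a|\le3\sqrt\delta\,x$. If $a<0$, the inequality $T_n>x$ forces $(2-3\sqrt\delta)|a|\le Q_n+1$. By the choice of $\delta$, for either sign of $a$,
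$$\exp(-\kappa a-\langle\eta,b\rangle)\le C\exp\{Q_n/(2\ell)-c(|a|+Q_n)\}\quad\text{on }\mathcal E_\omega.$$
Cover the strip $\|b\|\le2$ by unit balls and sum the bound of Lemma 3(b). The region $|a|+Q_n>R$ then contributes at most $C\exp(-cR/2)x^{-m/2}$ to the expectation in (13).

*Step 3: the local limit.* On bounded sets of $(a,b,Q_n)$, we have $\|\xi\|=O(1)$. There $\mathcal E_\omega$ reduces to $2a+Q_n>o(1)$ and $\|b\|\le1+o(1)$. The limiting set has a null boundary for the measure in Lemma 3(a). Letting $n\to\infty$ and then $R\to\infty$, we find that $x^{m/2}$ times the expectation in (13) tends to
$$(2\pi)^{-m/2}b_m\,\mathbb E\int_{-Q/2}^\infty\exp(-a)\,da=(2\pi)^{-m/2}b_m\,\mathbb E\exp(Q/2).$$
The sequence $\omega$ was arbitrary, so the convergence is uniform on $\mathbb S$. Substitution in (12) gives
$$\Pr(\mathcal E)\sim H(x)\int_{\mathbb S}\exp\{-nI_n(x/n,\omega)\}\,d\omega.$$
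By (11), the right side is asymptotic to $G_n(x)$. ∎

**Proof of Proposition 1.** The case $d=1$ follows from the eigenfunctions in Example 1. Let $d\ge2$, and center the cube at the origin. For $\mathcal S\subset\{1,\dots,d\}$, the operator $K_d$ preserves the functions that are odd in the coordinates in $\mathcal S$ and even in the others. We use the identity
$$\|u-v\|=\frac1{2\sqrt\pi}\int_0^\infty\Big\{1-\prod_ke^{-s(u_k-v_k)^2}\Big\}s^{-3/2}\,ds.\tag{14}$$

For $\mathcal S\ne\emptyset$, the restriction of $K_d$ acts on $(0,1/2)^d$ with a kernel proportional to
$$\int_0^\infty\prod_{k\in\mathcal S}g_k^-\prod_{k\notin\mathcal S}g_k^+\,s^{-3/2}\,ds,\qquad g_k^\pm=e^{-s(u_k-v_k)^2}\pm e^{-s(u_k+v_k)^2}.$$
Here $0<g_k^-<g_k^+$. By the Perron–Frobenius theorem for positive kernels, the largest eigenvalue in each such class is simple and strictly decreases when $\mathcal S$ is enlarged. The $d$ singletons share the same value $\mu$.

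Let $U,V$ be independent and uniform on the cube, and let $V^*$ be $V$ with its first coordinate negated. Testing with $\sqrt{12}\,u_1$ and symmetrizing gives
$$\mu\ge12\,\mathbb E\frac{2U_1^2V_1^2}{\|U-V\|+\|U-V^*\|}\ge12\,\mathbb E\frac{U_1^2V_1^2}{\{U_1^2+V_1^2+\sum_{k\ge2}(U_k-V_k)^2\}^{1/2}}.$$
Under the probability weight $144U_1^2V_1^2$, the expression in braces has mean $3/10+(d-1)/6$. Jensen's inequality gives
$$\mu\ge\{24(d+0.8)\}^{-1/2}>0.17/\sqrt d.$$

It remains to treat $f$ that is even in every coordinate and has mean zero. Its expansion in products of $\cos(2\pi k_ju_j)$ gives $f=\operatorname{div}\varphi$, where $\varphi$ has zero normal component on the boundary and $\|\varphi\|_{L^2}\le\|f\|_{L^2}/(2\pi)$. The Hessian of $\|u\|$ has norm $1/\|u\|$, which is locally integrable. Two integrations by parts and Schur's test give
$$\langle f,K_df\rangle\le\frac{\|f\|_{L^2}^2}{4\pi^2}\sup_u\mathbb E\|u-V\|^{-1}=\frac{\|f\|_{L^2}^2}{4\pi^2}\,\mathbb E\|V\|^{-1}.$$
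By Jensen's inequality for leave-one-out averages, $\sqrt d\,\mathbb E\|V\|^{-1}$ is nonincreasing in $d$. For $d=2$, comparison with the disc of area one bounds it by $2\sqrt{2\pi}$. The eigenvalues in this class are therefore below $0.13/\sqrt d<\mu$. ∎

**Proof of Theorem 2.** *Step 1: quadrature.* Put $\varepsilon=D_n^{1/2}$. Each factor in (14) is bounded by one and has variation at most $2\min(1,s)$. Hence $\|\cdot-v\|$ has bounded Hardy–Krause variation, uniformly in $v$. The same holds for $K_d(\cdot,v)$ and, by the eigenvalue equation, for $\phi_1,\dots,\phi_d$. It also holds for their products, since such functions form a Banach algebra [2].

The Koksma–Hlawka inequality bounds a quadrature error by the variation times the star discrepancy [16]. Thus the first three moments of $(\phi_1,\dots,\phi_d)$ over the reference points are within $O(D_n)$ of their limits, and the limits of odd order vanish by Proposition 1. If $\nu$ is the empirical measure of the reference points minus the uniform measure, then for $k\le d$,
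$$\Big\|\int\phi_k\Phi\,d\nu\Big\|^2=\iint\phi_k(u)\phi_k(u')K_d(u,u')\,d\nu(u)\,d\nu(u')=O(D_n).$$
The same bounds hold for $\Psi$. By the product form (1), uniformly in $\omega\in\mathbb S$,
$$\|(\Sigma_n-\Sigma)\omega\|=O(\varepsilon),\quad\langle\omega,(\Sigma_n-\Sigma)\omega\rangle=O(\varepsilon^2),\quad\operatorname{av}(\langle\omega,z\rangle^3)=O(\varepsilon^2).\tag{15}$$

*Step 2: expansion.* Let $r^2=x/n\to0$, use the notation of Lemma 2, and put $\vartheta=\theta/r$. The vectors $\frac12\operatorname{av}(\langle\omega,z\rangle^2z)$ converge uniformly in $\omega$ to a limit $\gamma$, which lies in $F$ by Proposition 1. By Lemma 1(iii), (7) and (15), the equation $\nabla\Lambda(\theta)=re$ becomes
$$\Sigma\vartheta-e=-r\gamma+O(\varepsilon)+o(r).$$
Project onto $E$ and $F$. Up to errors $O(\varepsilon)+o(r)$,
$$\kappa=1,\qquad\eta=0,\qquad\vartheta-\omega=\eta'=r(I-\Sigma)^{-1}\gamma.$$

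We also have the identity
$$\langle\vartheta,e\rangle-\tfrac12\langle\vartheta,\Sigma\vartheta\rangle=\tfrac12\big\{1-(\kappa-1)^2-\|\eta\|^2+\kappa^2\langle\eta',(I-\Sigma)\eta'\rangle\big\}.$$
The cubic term of $\Lambda$ contributes $-r\langle\gamma,\eta'\rangle$ to $I_n/r^2$ at leading order. Lemma 1(iii) and (15) now give
$$\frac{I_n(r^2,\omega)}{r^2}=\frac12-r^2\Big\{\frac12\langle\gamma,(I-\Sigma)^{-1}\gamma\rangle+\frac18\iint h_\omega^2-\frac1{12}\iint f_\omega^4\Big\}+O(\varepsilon^2+\varepsilon r)+o(r^2).$$
The coordinates of $\gamma$ are $\frac12\{\mu_k\mu'_l/(\mu_1\mu'_1)\}^{1/2}\iint h_\omega\phi_k\psi_l$, so the expression in braces equals $\beta(\omega)$.

For $x=y\sqrt n$ we have $xr^2=y^2$ and $x\varepsilon^2=o(y)$. Hence, for every $x=o(n)$ and uniformly in $\omega$,
$$x/2-nI_n(x/n,\omega)=y^2\beta(\omega)+o(y+y^2).\tag{16}$$
Together with Theorem 1, this proves (5).

*Step 3: the case $\min(d,q)=1$.* Take $d=1$. Then $f_\omega=\phi_1(u)\psi(v)$ with $\int\psi^2=1$, and $h_\omega=\cos(2\pi u)(\psi^2-1)$. On functions of the form $\cos(2\pi u)g(v)$, the inverse in (4) has norm at most $4/3$. With $b=\int\psi^4\ge1$,
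$$\beta(\omega)\le\frac{b-1}{12}-\frac b8\le-\frac18.$$

*Step 4: the case $d=q\ge2$.* Take $\psi_k=\phi_k$, and regard $\beta$ as a homogeneous quartic polynomial on $E$. Let $\Omega=\partial_{\omega_{11}}\partial_{\omega_{22}}-\partial_{\omega_{12}}\partial_{\omega_{21}}$ be Cayley's operator, and put $\mathcal J(u,u')=\phi_1(u)\phi_2(u')-\phi_2(u)\phi_1(u')$. The operator $\Omega$ multiplies $\exp\{sf_\omega(u,v)+s'f_\omega(u',v')\}$ by $ss'\mathcal J(u,u')\mathcal J(v,v')$. Comparing coefficients gives
$$\Omega^2\{f_\omega(u,v)^2f_\omega(u',v')^2\}=4\mathcal J(u,u')^2\mathcal J(v,v')^2.$$
Since $\mathcal J(u,u)=0$ and $\iint\mathcal J^2=2$, we obtain $\Omega^2\iint f_\omega^4=0$ and $\Omega^2\iint h_\omega^2=16$.

Expand the inverse in (4) as a geometric series. For $j\ge1$, with $K_d^j$ the iterated kernel,
$$\Omega^2\langle h_\omega,(K_d^j\otimes K_d^j)h_\omega\rangle=4\Big(\iint K_d^j\,\mathcal J^2\Big)^2\ge0.$$
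Thus $\Omega^2\beta\ge2$, and $\beta$ is not identically zero on $\mathbb S$. The function $s\mapsto\int\exp(s\beta)\,d\omega$ is then strictly convex and equals one at $s=0$. It equals one at no more than one other point. ∎

We now return to the original scale of $\lambda$.

**Lemma 4.** *Let $U$ and $V$ be dependent and uniform on $[0,1]$ and $[0,1]^q$, with mutual information $\mathcal I(U;V)$. Then*
$$\operatorname{dCov}^2(U,V)<2\lambda\,\mathcal I(U;V).$$

**Proof.** The first Lebedev–Milin inequality [6, Chapter 5], applied to a cosine polynomial, states that
$$\log\int_0^1\exp\Big(\sum_kb_k\phi_k\Big)\le\frac12\sum_kkb_k^2.$$
For a probability density $g$, put $g_k=\int g\phi_k$. The variational formula for entropy, with $b_k=g_k/k$ for finitely many $k$, gives $2\int g\log g\ge\sum_kg_k^2/k$. Consequently,
$$2\int g\log g>\sum_kg_k^2/k^2\qquad\text{unless }g=1.\tag{17}$$
This is clear if $g_k\ne0$ for some $k\ge2$. Otherwise $g=1+g_1\phi_1$, and (17) follows from $(1+s)\log(1+s)+(1-s)\log(1-s)>s^2$ for $0<|s|\le1$.

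We may assume $\mathcal I(U;V)<\infty$. Let $g_k(v)$ be the coefficients of the conditional density of $U$ given $V=v$. By Bessel's inequality,
$$\operatorname{dCov}^2(U,V)=\sum_{k,l}\mu_k\mu'_l\Big(\int g_k\psi_l\Big)^2\le\lambda\int\sum_k\frac{g_k(v)^2}{k^2}\,dv.$$
Integrating (17) over $v$ completes the proof. ∎

**Proof of Theorem 3.** Let $x/\sqrt n\to\infty$. Since $T_n\le M^2n$, we may pass to a subsequence with $x/n\to t\in[0,\infty)$. If $t=0$, the ratio tends to zero by Theorem 1, (16) and $\beta\le-1/8$.

Suppose that $t>0$ and that the ratio does not tend to zero. By (11), along a subsequence,
$$\Pr(T_n>x)\ge\exp[-n\{t/(2\lambda)+o(1)\}].$$
Divide both cubes into subcubes of side $1/k$, and tabulate the pairs $(u_i,v_{\pi(i)})$. For fixed $k$ there are polynomially many tables. By Stirling's formula, a table whose proportions have mutual information $\mathcal I$ has probability $\exp\{-n\mathcal I+O(\log n)\}$. Hence some table compatible with $T_n>x$ has $\mathcal I\le t/(2\lambda)+o(1)$.

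Take a limit of these proportions, and spread each cell's mass uniformly over the cell. This gives a pair $(U,V)$ with uniform marginals and $\mathcal I(U;V)\le t/(2\lambda)$. By uniform continuity of $\Phi$ and $\Psi$, its squared distance covariance is at least $t-\varepsilon_k$, where $\varepsilon_k\to0$ as $k\to\infty$. Now take a weak limit in $k$. Mutual information is lower semicontinuous, so the limit has $\mathcal I(U;V)\le t/(2\lambda)$ and $\operatorname{dCov}^2(U,V)\ge t$. This contradicts Lemma 4.

Combining the first assertion with (5) and $\beta<0$ gives $\sup_{x\ge0}\Pr(T_n>x)/G(x)\to1$. Since $G$ is continuous and strictly decreasing, the second assertion follows. ∎

**Proof of Corollary 1.** By Lemma 2 and (11), $G_n$ is continuous and $\log G_n(x)\sim-x/(2\lambda)$ when $x\to\infty$ and $x=o(n)$. This gives $c_n$, and (a) follows from Theorem 1.

Since $\partial_tI_n\to1/(2\lambda)$ uniformly in $\omega$, we also have $G_n(c_n+2\lambda s)/G_n(c_n)\to\exp(-s)$. In (b), the pairing permutations are independent and uniform given the response sample. The required probability is therefore $\{1-\Pr(T_n>c_n+2\lambda s)\}^p$, and Theorem 1 gives its limit. ∎
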